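\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\ba{\operatorname{ba}}
\newcommand*\field{\operatorname{field}}
\newcommand*\bacore{\operatorname{ba-core}}

\begin{document}

\title{On Balanced Games on Infinite Graphs:\\
Where the Bondareva-Shapley Theorem Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study transferable utility games whose feasible coalitions are the connected sets of a connected graph of any cardinality, the allocations being bounded additive set functions. We determine the graphs on which every bounded below balanced game has a non-empty core. They are the graphs that have finitely many cut vertices, each leaving finitely many components, and in which finitely many spanning trees suffice to make every other player a leaf. Equivalently, three explicit obstructions are absent. For countable graphs, the same graphs are obtained if only bounded games are considered.

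The proof rests on a theorem about covering a graph by the leaves of spanning trees. As a consequence, the Bondareva-Shapley Theorem for bounded below games holds on every 3-connected graph that is planar or has bounded degree, whereas no finite degree of connectivity is sufficient in general.
\end{abstract}

\noindent{\it Keywords:\/} TU games with infinitely many players, core, balancedness, restricted cooperation, communication graphs, leaves of spanning trees

\smallskip
\noindent{\it 2020 Mathematics Subject Classification:\/} 91A12, 91A07, 91A43, 05C63

\smallskip
\noindent{\it JEL Classification:\/} C71

\section{Introduction}

A transferable utility (TU) game with finitely many players has a non-empty core exactly when it is balanced \citep{Bondareva1963,Shapley1967}. This criterion, the Bondareva-Shapley Theorem, is valid whichever coalitions are declared feasible \citep{Faigle1989}.

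With infinitely many players, the choice of the feasible coalitions matters. If they form a field, then the criterion remains valid for non-negative games \citep{Schmeidler1967,Kannai1969} and, more generally, for bounded below games \citep{BartlPinter2023}; see \citet{CornetPinter2026} for another proof. Under restricted cooperation it can fail, even for bounded games. The response has been to strengthen the condition on the game. \citet{BartlPinter2023} ask for a bounded below balanced extension of the game to a field. \citet{CornetPinter2027} characterize the non-emptiness of the core by asymptotic balancedness, a condition on the closure of a cone generated by the game. These results apply to one game at a time. They do not describe the cooperation structures on which balancedness itself is still the right criterion.

We answer this question for the communication graphs of \citet{Myerson1977}, where a coalition is feasible if it is connected. Our main result (Theorem~\ref{thm-main}) covers all connected graphs, with no restriction on the number of players or on the degrees. For a graph without cut vertices it reads as follows: \emph{every bounded below balanced game has a non-empty core if and only if there are finitely many spanning trees such that each player is a leaf of one of them.} We also show that every failure is caused by one of three explicit obstructions.

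The cores of games on finite graphs have been studied extensively, see the survey by \citet{Grabisch2013}. There, trees are the most favorable structures, since every superadditive game on a finite tree has a non-empty core \citep{LeBretonOwenWeber1992}. For the present question the situation is reversed. The Bondareva-Shapley Theorem fails on every infinite tree, and it holds for bounded below games on the grid $\mathbb Z^d$ exactly when $d\geq2$.

The difficult step is to construct the spanning trees when the obstructions are absent (Theorem~\ref{thm-leaves}). This statement of graph theory appears to be new for finite graphs too. The closest work known to us concerns a single spanning tree with many leaves \citep{KleitmanWest1991}, packings of connected dominating sets \citep{CensorHillelGhaffariKuhn2014}, and color-avoiding connected colorings \citep{PinterVarga2025}. Our proof reduces the problem to the matroid partition theorem of \citet{Edmonds1965}.

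The paper is arranged as follows. Section~\ref{sec-prelim} describes the model and Section~\ref{sec-BS} states the main results. Section~\ref{sec-tools} collects the tools. Sections \ref{sec-leaves} and~\ref{sec-main} contain the proofs, followed by examples showing that each obstruction can occur alone. In Section~\ref{sec-sparse} we treat graphs that exclude a subdivision of a finite complete graph. For 2-connected graphs of this kind, we also find the order of magnitude of the best bound on the norm of core allocations.

\section{Preliminaries of TU games on graphs}\label{sec-prelim}

Throughout, $G$ is a connected simple graph whose vertex set $N$, the set of players, is finite or infinite and has at least three elements. Paths are finite and may consist of one vertex. A set $S\subseteq N$ is {\it connected\/} if it is non-empty and induces a connected subgraph. We identify components with their vertex sets. The {\it boundary\/} $\partial S$ consists of the players outside $S$ who have a neighbor in~$S$. A player $a$ is a {\it cut vertex\/} if $G-a$ is disconnected.

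The collection $\mathcal A_G$ of {\it feasible coalitions\/} consists of the empty set and all connected sets. A {\it game on\/}~$G$ is a function $v\colon\mathcal A_G\to\mathbb R$ with $v(\emptyset)=0$.

For a field $\mathcal A$ over $N$, let $\ba(\mathcal A)$ be the space of bounded additive set functions on~$\mathcal A$, with the total variation norm
\begin{equation}\label{eq-norm}
\|\mu\|=\mu(N)-2\inf_{S\in\mathcal A}\mu(S).
\end{equation}
We write $\chi_S$ for the characteristic function of $S$ and $\delta_a$ for the Dirac measure at~$a$.

Let $\emptyset,N\in\mathcal A\subseteq\mathcal P(N)$, and let $v\colon\mathcal A\to\mathbb R$ vanish at~$\emptyset$. With $\field(\mathcal A)$ denoting the field generated by $\mathcal A$, the {\it core\/} of $v$ is
\[
\bacore(v)=\bigl\{\,\mu\in\ba(\field(\mathcal A)):\mu(N)=v(N),\ \mu(S)\geq v(S)\text{ for all }S\in\mathcal A\,\bigr\}.
\]
The game $v$ is {\it balanced\/} if, for all finite sequences $S_1,\dots,S_n\in\mathcal A$ and $\lambda_1,\dots,\lambda_n\geq0$,
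\begin{equation}\label{eq-balanced}
\sum_{p=1}^n\lambda_p\chi_{S_p}=\chi_N
\quad\Longrightarrow\quad
\sum_{p=1}^n\lambda_pv(S_p)\leq v(N).
\end{equation}
These are the definitions used by \citet{BartlPinter2023}. Integration against a core element shows that a game with a non-empty core is balanced. Since \eqref{eq-balanced} involves only finitely many coalitions at a time, a pointwise limit of balanced games is balanced.

\section{The Bondareva-Shapley Theorem on a graph}\label{sec-BS}

We start from the known result for unrestricted cooperation.

\begin{theorem}[\citealp{BartlPinter2023}]\label{thm-BP}
Let $\mathcal A$ be a field over $N$. Every bounded below balanced game $v\colon\mathcal A\to\mathbb R$ has a non-empty core.
\end{theorem}

We say that $G$ has the {\it Bondareva-Shapley property\/} if the same conclusion holds for $\mathcal A=\mathcal A_G$. To describe these graphs we need four quantities, each of which is a non-negative integer or~$\infty$.

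\medskip\noindent{\it Leaves.\/} Let $\tau(G)$ be the least number of spanning trees of $G$ such that every player who is not a cut vertex is a leaf of at least one of them.

\medskip\noindent{\it Branches.\/} A {\it branch\/} is a component $C$ of $G-a$, where $a$ is a cut vertex. The branch determines $a$, because $\partial C=\{a\}$. Let $b(G)$ be the number of branches.

\medskip\noindent{\it Necklaces.\/} A {\it necklace\/} of length $m$ is a sequence $a_1,\dots,a_m$ of distinct players such that, for every connected set $S$, the set $\{\,i:a_i\in S\,\}$ is a possibly empty interval in the cyclic order of $1,\dots,m$. Equivalently, if a path joins two terms and avoids the others, then these two terms are cyclically consecutive. The vertices of a path all of which have degree two in $G$ are an example. A subsequence of a necklace is a necklace. Let $\ell(G)$ be the supremum of the lengths of necklaces. Any three players form a necklace, so $\ell(G)\geq3$.

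\medskip\noindent{\it Pockets.\/} Let $D$ be a connected set. Every component $C$ of $G-(D\cup\partial D)$ satisfies $\emptyset\neq\partial C\subseteq\partial D$. We call $C$ a {\it pocket\/} of $D$ if $|\partial C|\geq2$. A coloring of $\partial D$ {\it splits\/} $C$ if $\partial C$ receives at least two colors. Let $c(D)\geq1$ be the least number of colors needed to split all pockets of~$D$ at once.

\medskip
Our main result is the following.

\begin{theorem}[Bondareva-Shapley Theorem on a graph]\label{thm-main}
For a connected graph $G$, the following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] Every bounded below balanced game on $G$ has a non-empty core.
\item[\rm(b)] Both $b(G)$ and $\tau(G)$ are finite.
\item[\rm(c)] Both $b(G)$ and $\ell(G)$ are finite, and $c(D)$ is finite for every connected set~$D$.
\end{enumerate}
If $N$ is countable, then they are also equivalent to:
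\begin{enumerate}
\item[\rm(d)] Every bounded balanced game on $G$ has a non-empty core.
\end{enumerate}
Moreover, if\/ {\rm(b)} holds and $v\geq-L$ is a game on $G$, where $L\geq0$, then
\begin{equation}\label{eq-bound}
\|\mu\|\leq2\bigl(\tau(G)+b(G)\bigr)\bigl(L+|v(N)|\bigr)
\qquad\text{for all }\mu\in\bacore(v).
\end{equation}
\end{theorem}

The finiteness of $\tau(G)$ has a direct meaning. The players other than the cut vertices can be divided into finitely many classes so that, whichever members of one class are absent, the remaining players can still cooperate.

The implication from (c) to (b) is a consequence of the next theorem.

\begin{theorem}\label{thm-leaves}
Let $G$ be a connected graph such that $\ell(G)$ is finite and $c(D)$ is finite for every connected set~$D$. Then $\tau(G)$ is finite, and
\[
\tau(G)\leq180\,\ell(G)\,\sup_D c(D).
\]
\end{theorem}

The first assertion does not assume a common bound on the numbers $c(D)$. Obtaining such uniformity is a part of the proof.

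\section{Several notions and tools}\label{sec-tools}

A set $X\subseteq N$ is {\it exposed\/} if $X\subseteq\partial D$ for some connected set $D$; we then say that $D$ {\it exposes\/}~$X$. The set $X$ is {\it removable\/} if $N\setminus X$ is connected and exposes~$X$. Both properties pass to subsets.

A set is removable if and only if it consists of leaves of one spanning tree. Indeed, a removable set $X$ can be attached as leaves to a spanning tree of $G-X$. Conversely, deleting leaves from a tree with at least three vertices leaves a tree that contains their neighbors. A singleton $\{a\}$ is removable if and only if $a$ is not a cut vertex.

For $X\subseteq N$, let $\tau(X)$ be the least number of removable sets that cover all elements of $X$ other than cut vertices. This function is monotone and subadditive, it is at most $1$ on singletons, and $\tau(N)=\tau(G)$.

\begin{lemma}\label{lem-boundary}
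For every connected set $D$ we have $\tau(\partial D)\leq c(D)$.
\end{lemma}

\begin{proof}
Take a coloring of $\partial D$ that splits all pockets, and let $X$ be a color class with its cut vertices omitted. The set $D\cup(\partial D\setminus X)$ is connected and exposes~$X$. Every component $C$ of $G-(D\cup\partial D)$ has a neighbor in $\partial D\setminus X$, because either $C$ is a pocket or $\partial C$ consists of one cut vertex. Hence $X$ is removable.
\end{proof}

We use the compactness principle for colorings \citep[cf.][]{deBruijnErdos1951}. Let $k$ be a positive integer and consider a family of finite sets. If, for every finite subfamily, the points can be $k$-colored with no member monochromatic, then the same is true of the whole family. In particular, a graph has a proper $k$-coloring if each of its non-empty finite subgraphs has a vertex of degree less than~$k$.

We also use the theorem of \citet{Edmonds1965}: the ground set of a finite matroid with rank function $\rho$ is a union of $k$ independent sets if and only if $|X|\leq k\rho(X)$ for all its subsets~$X$. We need it in the following form.

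\begin{lemma}\label{lem-Edmonds}
Let $\Gamma$ be a finite connected graph, let $A$ be a set of pairwise non-adjacent vertices of degree two, and let $k$ be a positive integer. Suppose that $\Gamma-X$ has at most $1+(1-1/k)|X|$ components for every $X\subseteq A$. Then $A$ is a union of $k$ sets $X$ for which $\Gamma-X$ is connected.
\end{lemma}

\begin{proof}
Replace each vertex of $A$ by an edge joining its two neighbors, and restrict the cographic matroid of the resulting multigraph to these edges. The rank of $X\subseteq A$ is $|X|+1$ minus the number of components of $\Gamma-X$, so it is at least $|X|/k$. The set $X$ is independent exactly when $\Gamma-X$ is connected. Now apply Edmonds' theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm-leaves}}\label{sec-leaves}

In this section $\ell=\ell(G)$ is finite. We shall cut $G$ into connected parts that are arranged in a tree, each part being a union of at most $88\ell+2$ exposed sets. Lemma~\ref{lem-boundary} then yields removable sets inside the parts, and the tree structure allows us to combine them. The main step is the following lemma.

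\begin{lemma}\label{lem-paths}
Let $R$ be a connected set, and let $\mathcal L$ be a family of pairwise disjoint paths in $G-R$, each having both ends in $\partial R$. Then the set $V$ of all vertices of these paths is a union of $44\ell+1$ exposed sets.
\end{lemma}

\begin{proof}
The ends of the paths are exposed by~$R$. It remains to cover the other vertices of $V$, which we call {\it inner}, by $44\ell$ exposed sets. Orient each path, and use the order and interval notation along it. Call two distinct vertices of $R\cup V$ {\it linked\/} if $G$ contains a path between them with no other vertex in $R\cup V$.

\medskip\noindent{\it Step 1: a coloring.\/}
Let $a$ be an inner vertex of $P\in\mathcal L$. Let $P_{\geq a}$ consist of $a$ and the vertices after it on~$P$. Let $u^+(a)$ be the first vertex after $a$ on $P$ that is linked to a vertex outside $P_{\geq a}$, and let $f^+(a)\notin P_{\geq a}$ be a vertex linked to $u^+(a)$. They exist because the last vertex of $P$ has a neighbor in~$R$. Define $u^-(a)$ and $f^-(a)$ in the same way for the reversed orientation.

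Form a graph on the inner vertices by joining each $a$ to those of the vertices
\[
u^+(a),\quad f^+(a),\quad u^-(a),\quad f^-(a),\quad\text{the successor of }a
\]
that are inner. None of them equals~$a$. A subgraph with $n$ vertices has at most $5n$ edges, so it has a vertex of degree at most~$10$. Hence this graph has a proper coloring with $11$ colors, which we fix.

\medskip\noindent{\it Step 2: finite groups of paths.\/}
Write $P\to P'$ if $f^+(a)$ or $f^-(a)$ lies on $P'$ for some inner vertex $a$ of~$P$. This defines a digraph on $\mathcal L$ with finite out-degrees. We divide $\mathcal L$ into {\it groups\/} by transfinite recursion. At stage $\alpha$, choose a path that is not yet assigned. For $n=0,1,\dots$, let $\mathcal L_{\alpha,n}$ consist of the paths at directed distance $n$ from it, in the digraph induced on the paths not assigned before stage~$\alpha$. Every group $\mathcal L_{\alpha,n}$ is finite. If $P\in\mathcal L_{\alpha,n}$, $P'\in\mathcal L_{\beta,m}$ and $P\to P'$, then
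\begin{equation}\label{eq-groups}
\beta<\alpha,\qquad\text{or}\qquad\beta=\alpha\ \text{ and }\ m\leq n+1.
\end{equation}
We well-order the groups lexicographically, and we call the parity of $n$ the parity of $\mathcal L_{\alpha,n}$.

Fix a color and a parity. Let $A$ be the set of the inner vertices of this color that lie in groups of this parity. There are $22$ such sets, so it suffices to cover $A$ by $2\ell$ exposed sets. By Step~1,
\begin{equation}\label{eq-outside}
\text{for $a\in A$, none of $u^\pm(a)$, $f^\pm(a)$ and the successor of $a$ is in $A$.}
\end{equation}

\medskip\noindent{\it Step 3: one group.\/}
Let $W$ be the vertex set of a group of the chosen parity. Define a finite connected graph $\Gamma_W$ on $W\cup\{*\}$, where $*$ is a new vertex, with the following edges:
\begin{itemize}
\item the edges of the paths of the group;
\item an edge from $*$ to each end of each of these paths;
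\item the edges $u^+(a)f^+(a)$ and $u^-(a)f^-(a)$ for $a\in A\cap W$, where $f^\pm(a)$ is replaced by $*$ if it is not in~$W$.
\end{itemize}
By \eqref{eq-outside}, the vertices of $A\cap W$ have degree two and are pairwise non-adjacent in~$\Gamma_W$. We verify the assumption of Lemma~\ref{lem-Edmonds} with $k=2\ell$.

Let $X\subseteq A\cap W$. A {\it gap\/} is an interval $(a,a')$, where $a<a'$ are consecutive elements of $X$ on a path~$P$. Gaps are non-empty by~\eqref{eq-outside}. Call the gap {\it open\/} if it contains $u^+(a)$ or $u^-(a')$, and {\it closed\/} otherwise. For a closed gap, \eqref{eq-outside} gives $u^+(a)>a'$ and $u^-(a')<a$. Thus the vertices of $(a,a']$ are linked only to vertices of $P$ that are $\geq a$, and the vertices of $[a,a')$ are linked only to vertices of $P$ that are $\leq a'$.

Suppose that $a_1<\dots<a_m$ are consecutive elements of $X$ on $P$ and that all gaps between them are closed. Then a vertex of $(a_i,a_{i+1})$ is linked only to vertices of $[a_i,a_{i+1}]$. For $1<i<m$, the vertex $a_i$ is linked only to vertices of $[a_{i-1},a_{i+1}]$. Along any path of $G$, successive vertices from $R\cup V$ are linked. So if a path of $G$ starts at $a_i$ with $1<i<m$, then the next term of the sequence that it meets can only be $a_{i-1}$ or~$a_{i+1}$. Hence $a_1,\dots,a_m$ is a necklace, and $m\leq\ell$. Consequently, if $P$ contains $x_P\geq1$ elements of $X$ and $g_P$ open gaps, then
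\begin{equation}\label{eq-runs}
x_P\leq\ell\,(g_P+1).
\end{equation}

A component of $\Gamma_W-X$ that does not contain $*$ is a union of gaps. An open gap $(a,a')$ is not a component by itself: one of the edges $u^+(a)f^+(a)$ and $u^-(a')f^-(a')$ leaves it, and the other end of this edge is not in $X$ by~\eqref{eq-outside}. So every component without $*$ contains a closed gap or at least two open gaps. By \eqref{eq-runs}, the number of these components is at most
\[
\sum_P\Bigl(x_P-1-g_P+\frac{g_P}2\Bigr)
\leq\sum_P\Bigl(x_P-\frac{g_P+1}2\Bigr)
\leq\Bigl(1-\frac1{2\ell}\Bigr)|X|,
\]
where the sums run over the paths that meet~$X$. Lemma~\ref{lem-Edmonds} now gives sets $X_{W,1},\dots,X_{W,2\ell}$ with union $A\cap W$ such that every $\Gamma_W-X_{W,j}$ is connected.

\medskip\noindent{\it Step 4: all groups.\/}
Let $X_j=\bigcup_WX_{W,j}$, the union being over the groups of the chosen parity. The sets $X_1,\dots,X_{2\ell}$ cover~$A$. Let $D$ be the component of $G-X_j$ that contains~$R$. We claim that $V\setminus X_j\subseteq D$.

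The paths in the groups of the other parity avoid $A$ and meet $\partial R$, so they lie in~$D$. For the groups of the chosen parity we use transfinite induction. Let $W$ be the vertex set of such a group. An edge of $\Gamma_W-X_{W,j}$ with both ends in $W$ joins two linked vertices, so it represents a path in $G-X_j$. Likewise, an edge to $*$ represents a path in $G-X_j$ that ends at a vertex $f\in(R\cup V)\setminus W$, and $f\notin A$ by~\eqref{eq-outside}. By \eqref{eq-groups}, the vertex $f$ lies in $R$, in a group of the other parity, or in an earlier group. In each case $f\in D$. Since $\Gamma_W-X_{W,j}$ is connected, we get $W\setminus X_j\subseteq D$, and the claim follows.

The successor of every vertex of $X_j$ belongs to $V\setminus A\subseteq D$. Therefore $D$ exposes~$X_j$.
\end{proof}

\begin{lemma}\label{lem-connector}
Let $R$ be a connected set and let $C$ be a component of $G-R$. There is a connected set $T$ with $C\cap\partial R\subseteq T\subseteq C$ that is a union of $88\ell+2$ exposed sets.
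\end{lemma}

\begin{proof}
Well-order the non-empty set $C\cap\partial R$. We construct disjoint paths in $C$ by recursion along this order. The first path consists of the first vertex alone. For each later vertex that is not yet covered, take a shortest path in $C$ from it to the union of the earlier paths, and delete the last vertex. This is the new path, and the earlier path containing the deleted vertex is its parent. The parent relation makes the paths the nodes of a tree, so their union $T$ is connected.

Color this tree properly with two colors. Fix one color, and let $R'$ be the union of $R$ and all paths of the other color. The set $R'$ is connected because every path starts in~$\partial R$. Every path of the fixed color has both ends in $\partial R'$. By Lemma~\ref{lem-paths}, the vertices of the paths of each color form a union of $44\ell+1$ exposed sets.
\end{proof}

We now partition $N$. Fix a player $r$ and put $D_0=\{r\}$. Given a connected set $D_n$, apply Lemma~\ref{lem-connector} to each component $C$ of $G-D_n$ to obtain a set $T_C$, and put $D_{n+1}=D_n\cup\bigcup_CT_C$. The set $D_{n+1}$ is connected and contains $\partial D_n$, so $\bigcup_nD_n=N$. Call $\{r\}$ the {\it part\/} of level $0$, and call the sets $T_C$ just defined the {\it parts\/} of level $n+1$. Every part is connected and is a union of $88\ell+2$ exposed sets.

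Let $C$ be a component of $G-D_n$. If $n=0$, then $\partial C=\{r\}$. If $n\geq1$, then $C$ lies in a component $C'$ of $G-D_{n-1}$. It has no neighbor in $D_{n-1}$, because $\partial D_{n-1}\subseteq D_n$, and so $\partial C\subseteq T_{C'}$. In both cases $T_C$ is adjacent to exactly one part of level at most $n$, which has level $n$, and to no other part of level $n+1$. Thus the parts, with the adjacency inherited from $G$, form a tree rooted at~$\{r\}$. In particular, if $T$ is a part, then every component of $G-T$ is a union of parts, and exactly one of these parts is adjacent to~$T$. We call it the {\it gate\/} of the component.

\begin{lemma}\label{lem-glue}
Let $\mathcal Q$ be a family of pairwise non-adjacent parts. For $T\in\mathcal Q$, call a component of $G-T$ \emph{occupied} if it contains a member of~$\mathcal Q$. For each $T\in\mathcal Q$, let $Z_T\subseteq N$ be a set that avoids the occupied components of $G-T$ and has a connected complement. Then $E=N\setminus\bigcup_{T\in\mathcal Q}Z_T$ is connected, and $\partial(N\setminus Z_T)\subseteq\partial E$ for every $T\in\mathcal Q$.
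\end{lemma}

\begin{proof}
We may assume $|\mathcal Q|\geq2$. For $T\in\mathcal Q$, let $T^+$ be the union of $T$, the unoccupied components of $G-T$, and the gates of the occupied components. This set is connected and contains $Z_T\cup\partial Z_T$.

Let $T'\in\mathcal Q\setminus\{T\}$. The part $T'$ lies in an occupied component of $G-T$ and is not its gate, so it is disjoint from $T^+$. Hence $T^+$ lies in the component of $G-T'$ that contains~$T$. That component is occupied, so $T^+\cap Z_{T'}=\emptyset$. It follows that
\begin{equation}\label{eq-glue}
\partial Z_T\subseteq T^+\setminus Z_T\subseteq E.
\end{equation}
Thus a vertex of $Z_T$ with a neighbor outside $Z_T$ has a neighbor in $E$, which is the second assertion.

The set $T^+\setminus Z_T$ contains a gate, so it is non-empty. It is also connected. Indeed, any two of its vertices are joined by a path in $G-Z_T$. Whenever this path leaves $T^+$, it does so from the gate of an occupied component and returns to the same gate. That gate is connected and avoids $Z_T$, so the excursion can be replaced by a path in the gate.

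Finally, take a path of $G$ between two vertices of~$E$. By \eqref{eq-glue}, each of its maximal subpaths outside $E$ lies in a single set $Z_T$, and is preceded and followed by vertices of $\partial Z_T$. These two vertices can be joined inside $T^+\setminus Z_T\subseteq E$. Hence $E$ is connected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-leaves}]
Let $M$ be the supremum of $\tau(T)$ over all parts~$T$. By Lemma~\ref{lem-boundary}, each $\tau(T)$ is finite, and
\begin{equation}\label{eq-M}
M\leq(88\ell+2)\sup_Dc(D).
\end{equation}

We first show that $M$ is finite. Otherwise there are distinct parts $T_1,T_2,\dots$ and exposed sets $X_n\subseteq T_n$ with $\tau(X_n)\to\infty$. Passing to a subsequence, we may assume that the levels of the $T_n$ have the same parity, so these parts are pairwise non-adjacent. By Ramsey's theorem, we may also assume that they are pairwise comparable or pairwise incomparable in the rooted tree of parts. Put $\mathcal Q=\{T_1,T_2,\dots\}$. In both cases, at most two components of each $G-T_n$ are occupied.

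Let $E_n$ be a connected set that exposes $X_n$, and let $F$ be an occupied component of $G-T_n$. Add to $E_n$ the set $F$ and a shortest path from $F$ to $E_n\cup X_n$. The enlarged set is connected, contains at most one vertex of $X_n$, and exposes the rest of~$X_n$. Delete that vertex, if any, from $X_n$, and repeat this for the second occupied component, if there is one. Since $\tau(X_n)$ decreases by at most $2$, we still have $\tau(X_n)\to\infty$.

Now Lemma~\ref{lem-glue} applies with $Z_{T_n}=N\setminus E_n$. It gives one connected set $E$ that exposes every~$X_n$. By Lemma~\ref{lem-boundary}, $\tau(X_n)\leq c(E)<\infty$ for all $n$, a contradiction. So $M$ is finite.

In each part $T$, choose removable sets $X_{T,1},\dots,X_{T,M}\subseteq T$ that cover all its elements other than cut vertices. Fix $j$, and let $\mathcal Q$ consist of all parts whose levels have a given parity. Lemma~\ref{lem-glue} with $Z_T=X_{T,j}$ shows that $\bigcup_{T\in\mathcal Q}X_{T,j}$ is removable. Hence $\tau(G)\leq2M<\infty$, and the stated estimate follows from~\eqref{eq-M}.
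\end{proof}

\section{Proof of Theorem~\ref{thm-main}}\label{sec-main}

We first turn each of the three obstructions into a balanced game with an empty core.

\begin{lemma}\label{lem-necklace}
If $\ell(G)=\infty$, then some bounded balanced game on $G$ has an empty core.
\end{lemma}

\begin{proof}
Since subsequences of necklaces are necklaces, we can choose pairwise disjoint necklaces $a_{n,1},\dots,a_{n,2^{n+1}}$ for $n=1,2,\dots$\,. Put $\nu_n=\sum_j(-1)^j\delta_{a_{n,j}}$. The signs alternate around the necklace, so $\nu_n(N)=0$ and $|\nu_n(S)|\leq1$ for all $S\in\mathcal A_G$. The game
\[
v(S)=\sum_{n=1}^\infty2^{-n}\nu_n(S),\qquad S\in\mathcal A_G,
\]
is therefore bounded. It is balanced, because each partial sum has a non-empty core. For even $j$ we have $v(\{a_{n,j}\})=2^{-n}$. So a core element would give at least $1$ to the set of the even terms of each necklace, and it could not be bounded.
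\end{proof}

\begin{lemma}\label{lem-branch}
If $b(G)=\infty$, then some bounded balanced game on $G$ has an empty core.
\end{lemma}

\begin{proof}
Fix a player~$r$. Each cut vertex has at least two branches, and at most one of them contains~$r$. So infinitely many branches avoid~$r$. Any two such branches $C$ and $C'$ are nested or disjoint. Otherwise connectedness would give $\partial C\subseteq C'$ and $\partial C'\subseteq C$, so that $C\cup C'$ would have an empty boundary without containing~$r$. By Ramsey's theorem, there are infinitely many branches avoiding $r$ that are pairwise nested or pairwise disjoint.

In the nested case, take any $m$ of them, $C_1\supsetneq\dots\supsetneq C_m$, and write $\partial C_j=\{a_j\}$. Then $a_k\in C_j$ if and only if $k>j$. So the $a_j$ are distinct, and for $i<j<k$ every connected set containing $a_i$ and $a_k$ contains~$a_j$. Thus $a_1,\dots,a_m$ is a necklace. As $m$ is arbitrary, Lemma~\ref{lem-necklace} applies.

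In the disjoint case, let the branches be $C_1,C_2,\dots$, with $\partial C_j=\{a_j\}$. Choose $y_j\in C_j$ and put $\nu_j=\delta_{a_j}-\delta_{y_j}$. For a connected set $S$ we have $\nu_j(S)\geq0$ unless $S\subseteq C_j$, and this exception occurs for at most one~$j$. Hence
\[
v(S)=\lim_{n\to\infty}\min\Bigl\{1,\sum_{j=1}^n\nu_j(S)\Bigr\},\qquad S\in\mathcal A_G,
\]
defines a game with $|v|\leq1$ and $v(N)=0$. It is balanced, because the $n$-th game in the limit has the core element $\sum_{j\leq n}\nu_j$. The set $N\setminus C_j$ is connected and contains $r$, so $v(N\setminus C_j)=1$. A core element would satisfy $\mu(C_j)\leq-1$ for all $j$, and it could not be bounded.
\end{proof}

\begin{lemma}\label{lem-pocket}
If $c(D)=\infty$ for some connected set $D$, then some non-negative balanced game on $G$ has an empty core. If $N$ is countable, then this game can be chosen with values in $\{0,1\}$.
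\end{lemma}

\begin{proof}
Call a family of pockets of $D$ {\it large\/} if no coloring of $\partial D$ with finitely many colors splits all its members. The family of all pockets is large. Taking the product of two colorings shows that the union of two families that are not large is not large. In particular, a large family is infinite, and it stays large when finitely many members are removed.

For a large family $\mathcal F$, put $S_{\mathcal F}=N\setminus\bigcup\mathcal F$. This is a connected proper subset of~$N$. We claim that it never has a positive weight in an identity $\sum_{p=1}^n\lambda_p\chi_{S_p}=\chi_N$ as in~\eqref{eq-balanced}.

Suppose that $S_1=S_{\mathcal F}$ and $\lambda_1>0$. We may assume that all $S_p$ are non-empty. Color each $a\in\partial D$ by the set $\{\,p:a\in S_p\,\}$. At most $n$ pockets contain one of the sets~$S_p$. So some $C\in\mathcal F$ contains none of them and is not split. Take $y\in C$ and $a\in\partial C$. Every $S_p$ that contains $y$ meets $\partial C$, and then it contains $a$ because $\partial C$ is monochromatic. Moreover, $S_1$ contains $a$ but not~$y$. Hence $\sum_p\lambda_p\chi_{S_p}$ is larger at $a$ than at $y$. This contradiction proves the claim.

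It follows that every game that vanishes outside the coalitions $S_{\mathcal F}$, with $\mathcal F$ large, is balanced. There are infinitely many such coalitions. Give a sequence of them the values $1,2,3,\dots$, and give all other coalitions the value~$0$. No bounded set function dominates this game, so its core is empty.

Now let $N$ be countable, so that there are countably many pockets. Those with an infinite boundary can be split with two colors: treat them in turn, and give different colors to two boundary vertices that are still uncolored. Hence the pockets with a finite boundary form a large family. By compactness, we can successively remove from it finite subfamilies $\mathcal G_1,\mathcal G_2,\dots$ such that $\mathcal G_k$ cannot be split with $k$ colors. Dividing the indices $k$ into infinitely many infinite sets, we obtain pairwise disjoint large families $\mathcal F_1,\mathcal F_2,\dots$\,. Let $v(S_{\mathcal F_j})=1$ for all $j$, and let $v=0$ elsewhere. A core element would be at most $-1$ on each of the disjoint sets $N\setminus S_{\mathcal F_j}$, and it could not be bounded.
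\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Lemmas \ref{lem-necklace}, \ref{lem-branch} and~\ref{lem-pocket} show that (a) implies (c), and that (d) implies (c) when $N$ is countable. Clearly (a) implies (d), and (c) implies (b) by Theorem~\ref{thm-leaves}. It remains to derive (a) and \eqref{eq-bound} from~(b).

Put $K=\tau(G)+b(G)$. Partition $N$ into sets $X_1,\dots,X_s$, namely $\tau(G)$ removable sets and the singletons of the cut vertices. Then $s\leq K$. Let $S\subseteq N$ be arbitrary. For each $i$, list the components of $G-(X_i\setminus S)$. There is just one, unless $X_i\setminus S$ consists of a cut vertex, in which case they are the branches at that vertex. Together, these lists form a sequence $S^1,\dots,S^q$ of connected sets with $q\leq K$, and
\begin{equation}\label{eq-rep}
\chi_S=\sum_{h=1}^q\chi_{S^h}-(s-1)\chi_N.
\end{equation}
In particular, $\field(\mathcal A_G)=\mathcal P(N)$.

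Let $v$ be a bounded below balanced game on~$G$. Extend it to a game $\bar v$ on $\mathcal P(N)$ by
\[
\bar v(S)=\sum_{h=1}^qv(S^h)-(s-1)v(N)\qquad\text{for }S\notin\mathcal A_G.
\]
Since $q\leq K$, the game $\bar v$ is bounded below. To see that it is balanced, let $\sum_p\lambda_p\chi_{S_p}=\chi_N$ with $\lambda_p\geq0$ and $S_p\subseteq N$. Let $\Lambda$ be $s-1$ times the total weight of the sets $S_p\notin\mathcal A_G$. Substituting \eqref{eq-rep} for these sets expresses $(1+\Lambda)\chi_N$ as a non-negative combination of characteristic functions of feasible coalitions. The balancedness of $v$ then gives
\[
\sum_p\lambda_p\bar v(S_p)+\Lambda v(N)\leq(1+\Lambda)v(N),
\]
as required. By Theorem~\ref{thm-BP}, we have $\emptyset\neq\bacore(\bar v)\subseteq\bacore(v)$. This proves~(a).

Finally, let $v\geq-L$ and $\mu\in\bacore(v)$. By \eqref{eq-rep}, we have $\mu(S)\geq-KL-(K-1)|v(N)|$ for all $S\subseteq N$. Together with \eqref{eq-norm}, this yields~\eqref{eq-bound}.
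\end{proof}

The following examples show that none of the three conditions in (c) can be omitted.

\begin{example}
Every infinite tree has infinitely many branches, so no infinite tree has the Bondareva-Shapley property. For an infinite star this is the only obstruction, since $\ell(G)=3$ and there are no pockets.
\end{example}

\begin{example}
Join two players by internally disjoint paths of lengths $2,3,4,\dots$\,. Then $b(G)=0$ and $\ell(G)=\infty$. The graph contains no subdivision of $K_4$, so every $c(D)$ is finite by \eqref{eq-Mader} below.
\end{example}

\begin{example}\label{ex-connected}
Let $k\geq3$. For $n>k$, take pairwise disjoint sets $B_n$ with $|B_n|=n$, and make every $B_n\cup B_{n+1}$ a clique. For each $k$-element subset $F$ of each $B_n$, add a player whose neighbors are exactly the members of~$F$. (This device is familiar from packings of connected dominating sets, cf.\ \citealp{CensorHillelGhaffariKuhn2014}.) The graph is locally finite and $k$-connected. Hence $b(G)=0$, and $\ell(G)=3$ as shown in the next section.

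Let $D$ contain exactly one player from each $B_n$ and no others. The player added for a set $F\subseteq B_n\setminus D$ forms a pocket with boundary~$F$. Splitting these pockets takes at least $(n-1)/(k-1)$ colors, so $c(D)=\infty$. By Lemma~\ref{lem-pocket}, some balanced game with values in $\{0,1\}$ has an empty core. Thus no finite degree of connectivity implies the Bondareva-Shapley property.
\end{example}

\begin{remark}
Countability is used only in the last paragraph of the proof of Lemma~\ref{lem-pocket}. We do not know whether (d) implies (a) for all uncountable graphs.
\end{remark}

\section{Games on sparse graphs}\label{sec-sparse}

The graph of Example~\ref{ex-connected} contains arbitrarily large cliques. We now show that the third obstruction disappears when $G$ contains no subdivision of the complete graph $K_t$, for some integer~$t$. This covers the planar graphs ($t=5$) and the graphs of maximum degree $\Delta$ ($t=\Delta+2$). By a theorem of \citet{Mader1967}, there is an integer $d_t$ such that every non-empty finite graph of minimum degree at least $d_t$ contains a subdivision of~$K_t$.

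\begin{theorem}\label{thm-sparse}
Let $G$ be a finite or infinite connected graph that contains no subdivision of~$K_t$.
\begin{enumerate}
\item[\rm(i)] The graph $G$ has the Bondareva-Shapley property if and only if $b(G)$ and $\ell(G)$ are finite.
\item[\rm(ii)] If $G$ is 3-connected, then it has the Bondareva-Shapley property, and $\tau(G)\leq540\,d_t$.
\item[\rm(iii)] Let $G$ be 2-connected with $\ell(G)$ finite. If $v\geq-L$ is a game on $G$, where $L\geq0$, then
\[
\|\mu\|\leq360\,d_t\,\ell(G)\bigl(L+|v(N)|\bigr)\qquad\text{for all }\mu\in\bacore(v).
\]
On the other hand, there is a game on $G$ with $|v|\leq1$ and $v(N)=0$ whose core is non-empty and contains only allocations of norm at least $\ell(G)-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D$ be a connected set. Define a simple graph $H$ on $\partial D$ by choosing, for each pocket $C$, two vertices of $\partial C$ and making them adjacent. The pockets are connected, pairwise disjoint and disjoint from $\partial D$, so $G$ contains a subdivision of~$H$. Hence $H$ contains no subdivision of $K_t$, and each of its non-empty finite subgraphs has a vertex of degree less than~$d_t$. So $H$ has a proper $d_t$-coloring. This coloring splits all pockets, and therefore
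\begin{equation}\label{eq-Mader}
c(D)\leq d_t.
\end{equation}
Now (i) follows from Theorem~\ref{thm-main}, and Theorem~\ref{thm-leaves} gives $\tau(G)\leq180\,d_t\,\ell(G)$.

A 3-connected graph has no necklace $a_1,a_2,a_3,a_4$, because the set $N\setminus\{a_1,a_3\}$ is connected. Thus $\ell(G)=3$ and $b(G)=0$, which proves~(ii).

The upper bound in (iii) follows from \eqref{eq-bound}, since $b(G)=0$. For the lower bound, take a necklace $a_1,\dots,a_{2m}$ with $2m\geq\ell(G)-1$. Put $\nu=\sum_j(-1)^j\delta_{a_j}$, and let $v$ be the restriction of $\nu$ to~$\mathcal A_G$. Then $|v|\leq1$, $v(N)=0$ and $\nu\in\bacore(v)$. Every core element gives at least $m$ to the set of the even terms, and hence at most $-m$ to its complement. So its norm is at least~$2m$.
\end{proof}

By (ii), the grid $\mathbb Z^d$ has the Bondareva-Shapley property for every $d\geq2$, whereas $\mathbb Z$, being an infinite tree, does not. Part (iii) is informative for finite games as well. On a finite 3-connected planar graph, every payoff vector $x$ in the core of a game with $|v|\leq1$ satisfies $\sum_{i\in N}|x_i|\leq2160\,d_5$, whatever the number of players.

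\end{document}
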